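# Residual Ratio Thresholding for Orthogonal Matching Pursuit: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual ratio thresholding (RRT) selects a support from the path of orthogonal matching pursuit (OMP) without knowing the sparsity or the noise variance. The main theorem of Kallummil and Kalyani (2018) asserts that, under a restricted isometry condition and at sufficiently low noise, RRT is exact with probability above $1-1/n-\alpha$. We show that this theorem is false as stated: on some designs that satisfy all its hypotheses, the success probability tends to zero. We then insert one binomial factor into the threshold and give a short, self-contained proof of a finite sample guarantee for the corrected rule. For all large $n$ and all $\alpha\ge e^{-n/50}$, the corrected rule has the full guarantee originally claimed, under a weaker noise hypothesis.

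## 1 Introduction

Consider the model $y=X\beta+w$, where $X\in\mathbb R^{n\times p}$ has unit norm columns, $n<p$, and $w\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$. The goal is to identify the support $\mathcal S$ of $\beta$ when both $k_0=|\mathcal S|\ge1$ and $\sigma$ are unknown.

When $k_0$ is known, OMP solves this problem at low noise under a sharp restricted isometry condition (Mo, 2015; Wen et al., 2015; Liu et al., 2017). When it is unknown, one has to choose a point on the OMP path. Ing and Lai (2011) do so with an information criterion and obtain large sample guarantees. Kallummil and Kalyani (2018), cited below as KK, use the ratios of successive residual norms and state a finite sample guarantee, their Theorem 3. It rests on their Theorem 2, a lower bound on the ratios that follow the recovery of $\mathcal S$. Versions of this bound also appear in Kallummil and Kalyani (2017; 2019).

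The proof of that bound treats the noise as Gaussian after conditioning on the columns OMP has selected. It is well known that selection changes such distributions (Fithian et al., 2015; Tibshirani et al., 2016). This gap does not by itself refute the bound, since ignoring earlier selections can be conservative, as Tibshirani et al. observe for forward stepwise regression. We know of no earlier counterexample or correction.

### 1.1 Contributions of this paper

Our aim was a simpler proof of KK's Theorem 3 at full strength. **No such proof exists, because the statement is false.** We prove the following instead.

- Theorem 1 gives counterexamples for every fixed $k_0$. They use the tuning parameters KK recommend, have arbitrarily small coherence, and persist at arbitrarily high signal to noise ratio (SNR).
- Theorem 2 is a finite sample guarantee for a corrected threshold, with the same matrix condition and success probability as in KK.
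- Theorem 3 shows that the correction requires no additional SNR when $k_0\le2$, when an explicit sample size condition holds, or when $n$ is large and $\alpha\ge e^{-n/50}$.

The proof of Theorem 2 consists of an inner product estimate, a bound on an angle and a union bound. It uses no conditioning. It also proves the OMP guarantee that KK import, and it does not need their isometry lemma for projected columns. Apart from textbook facts, we quote only the chi-squared tail bound (1).

Sections 2 and 3 treat OMP and RRT, and Section 4 states the corrected guarantees. The proofs are collected in Section 6.

### 1.2 Notations used

We write $\|\cdot\|$ for the Euclidean norm, $X_j$ for column $j$, and $X_J$ for the columns indexed by $J$. The matrix $Q_J$ projects onto the orthogonal complement of their span. The coherence of $X$ is $\max_{i\ne j}|X_i^TX_j|$. The restricted isometry constant $\delta_k$ is the largest operator norm of $X_J^TX_J-I$ over $|J|\le k$. Put
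$$
\beta_{min}=\min_{j\in\mathcal S}|\beta_j|,\qquad \delta=\delta_{k_0+1},\qquad h=1-\delta\sqrt{k_0+1},\qquad \rho=\sqrt{1-\delta_{k_0}}\,\beta_{min}.
$$
The distribution function of the Beta law with parameters $(n-k)/2$ and $1/2$ is $F_k$. Throughout, $0<\alpha<1$ and $k_0\le k_{max}<n$.

## 2 Orthogonal matching pursuit (OMP)

Start from $\mathcal S^0=\emptyset$ and $r^0=y$. Step $k$ of OMP selects an unused index $j$ that maximises $|X_j^Tr^{k-1}|$, with ties broken arbitrarily. We call this maximum the *winning correlation*. The step then sets $\mathcal S^k=\mathcal S^{k-1}\cup\{j\}$ and $r^k=Q_{\mathcal S^k}y$. Almost surely, $r^k\neq0$ for all $k<n$.

The noise satisfies (Cai and Wang, 2011)
$$
\mathbb P(\|w\|\le\epsilon_\sigma)\ge1-1/n,\qquad \epsilon_\sigma=\sigma\sqrt{n+2\sqrt{n\log n}}. \tag{1}
$$
When $\delta<1/\sqrt{k_0+1}$, the noise tolerance used by KK can be written as
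$$
\epsilon_{omp}=\beta_{min}\left(\frac1{\sqrt{1-\delta}}+\frac{\sqrt{1+\delta}}h\right)^{-1}.
$$
Since $0<h\le\sqrt{1-\delta}$ and $\delta_{k_0}\le\delta$, we have
$$
\epsilon_{omp}\le\frac{\beta_{min}}{1+1/h}\qquad\text{and}\qquad\epsilon_{omp}\le\frac\rho2. \tag{2}
$$

**Lemma 1.** *If $\delta<1/\sqrt{k_0+1}$ and $\|w\|\le\epsilon_{omp}$, then $\mathcal S^{k_0}=\mathcal S$.*

This result is due to Liu et al. (2017). Our proof uses a test vector that is implicit in Mo (2015) and Wen et al. (2015), and it handles the signal and the noise with that one vector.

## 3 Residual ratio thresholding (RRT)

Let $RR(k)=\|r^k\|/\|r^{k-1}\|$. RRT runs $k_{max}$ steps of OMP and returns $\mathcal S^k$ for the largest $k$ with $RR(k)\le\Gamma(k)$, where
$$
\Gamma(k)^2=F_k^{-1}\!\left(\frac{\alpha}{k_{max}(p-k+1)}\right).
$$
KK recommend $k_{max}=\lfloor(n+1)/2\rfloor$, with $\alpha=1/\log n$ or $\alpha=1/\sqrt n$. Their main assertion is the following.

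**Claim (KK, Theorem 3).** *Assume that*
$$
\delta<\frac1{\sqrt{k_0+1}},\qquad \epsilon_\sigma<\min(\epsilon_{omp},\epsilon_{rrt}),\qquad\text{where }\ \epsilon_{rrt}=\frac{\Gamma(k_0)\,\rho}{1+\Gamma(k_0)}. \tag{3}
$$
*Then RRT returns $\mathcal S$ with probability greater than $1-1/n-\alpha$.*

### 3.1 Behaviour of $RR(k_0)$

KK's treatment of step $k_0$ is sound. Reading the ratio as a sine improves their bound $\|w\|/(\rho-\|w\|)$, and this improvement will pay for the corrected threshold.

**Lemma 2.** *Under the hypotheses of Lemma 1, $RR(k_0)\le\|w\|/\rho$.*

In particular, under (3) the output of RRT *contains* $\mathcal S$ with probability at least $1-1/n$. The difficulty lies in excluding false positives.

### 3.2 Behaviour of $RR(k)$ for $k>k_0$

Once $\mathcal S$ has been selected, $r^k=Q_{\mathcal S^k}w$. For index sets chosen in advance, the law of the ratio is classical.

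**Lemma 3.** *Fix $J$ and $l\notin J$ such that $X_{J\cup\{l\}}$ has $k<n$ columns and they are linearly independent. Then, for $0<\gamma\le1$,*
$$
\mathbb P\big(\|Q_{J\cup\{l\}}w\|\le\gamma\|Q_Jw\|\big)=F_k(\gamma^2)\le\gamma^{n-k}.
$$

Appendix C of KK applies this law conditionally on $\mathcal S^{k-1}=J$, which is an event that depends on $w$. The next theorem shows that the conclusion fails along with the argument.

**Theorem 1.** *Fix $k_0\ge1$ and an integer $q>1+k_0\sqrt{k_0+1}$. There is a constant $C=C(q)$ with the following property. Let $n$ be sufficiently large, $k_{max}=\lfloor(n+1)/2\rfloor$, and $\log^2n\le M\le n^3$. Then there is a design $X$ with*
$$
n<p\le nM^C,\qquad \text{coherence at most }\frac1{q-1},\qquad \delta_{k_0+1}<\frac1{\sqrt{k_0+1}},
$$
*such that, for every $\beta$ with $k_0$ nonzero entries and every $\sigma$ with $\epsilon_\sigma\le\epsilon_{omp}$, the following hold with probability at least $1-1/n-qM^{-1/4}$.*

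*a) $\mathcal S^{k_0}=\mathcal S$, and $RR(k)^2\le(1+M/n)^{-1}$ for some $k$ with $k_0<k\le k_{max}$.*

*b) For every $\alpha\in[1/n,1)$, RRT returns a strict superset of $\mathcal S$.*

The design contains $q$ columns that nearly sum to zero. After $q-1$ of them are selected, the last one has a tiny correlation with the residual, although it would remove a whole coordinate of noise. OMP postpones this column until the other columns have fitted most of the remaining noise. When it finally enters, it looks like a signal.

**Remark 1.** Take $M=\log^2n$, so that $p/n$ is polylogarithmic, and take $\sigma$ small enough for (3). The success probability of RRT then tends to zero for either recommended $\alpha$, which refutes the Claim. The same example refutes KK's Theorem 2, Theorem 5(b) (large sample consistency) and Theorem 6(b) (error at most $\alpha$ as $\sigma\to0$). The designs are adversarial, so they do not contradict KK's simulations.

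**Remark 2.** With $M=n^3$, the number of columns is polynomial in $n$ and a spurious ratio is at most $1/n$. Hence no thresholds that stay uniformly bounded away from zero can work. In particular, dividing $\alpha$ by a fixed power of $np$ does not repair the rule.

### 3.3 Corrected residual ratio thresholding framework

The factor $p-k+1$ in $\Gamma(k)$ counts only the choices for the newest column. We count the choices for the preceding support as well. Set $\widetilde\Gamma(1)=1$ and, for $k\ge2$,
$$
\widetilde\Gamma(k)^2=F_k^{-1}\!\left(\frac{\alpha}{k_{max}N_k}\right),\qquad N_k=\binom{p-1}{k-2}(p-k+1).
$$
Charging for the number of supports is a familiar device, used for example in the extended BIC of Chen and Chen (2008).

**Algorithm 1 (Corrected RRT).**

1. Compute $\mathcal S^k$ and $RR(k)$ for $1\le k\le k_{max}$.
2. Return $\mathcal S^k$ for the largest $k$ with $RR(k)\le\widetilde\Gamma(k)$.

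The rule uses neither $k_0$ nor $\sigma$. It always has an output, because $k=1$ qualifies.

## 4 Analytical results for corrected RRT

**Theorem 2.** *Suppose that $\delta<1/\sqrt{k_0+1}$ and $\epsilon_\sigma\le\min\big(\epsilon_{omp},\widetilde\Gamma(k_0)\rho\big)$. Then Algorithm 1 returns $\mathcal S$ with probability greater than $1-1/n-\alpha$.*

### 4.1 Comparison with the original guarantee

By (2), the second noise condition in Theorem 2 is redundant as soon as $\widetilde\Gamma(k_0)\ge1/2$. For large $n$, the matrix condition itself forces this inequality unless $\alpha$ is exponentially small.

**Theorem 3.** *There is an absolute constant $n_0$ such that the Claim holds for Algorithm 1, with hypotheses (3) unchanged, in each of the following cases.*

*a) $k_0\le2$.*

*b) $n\ge k_0+(k_0-1)\log_2p+\log_2(k_{max}/\alpha)$.*

*c) $n\ge n_0$ and $\alpha\ge e^{-n/50}$.*

*In cases b) and c), the noise condition in (3) can be weakened to $\epsilon_\sigma\le\epsilon_{omp}$.*

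**Remark 3.** Case c) gives large sample consistency under the matrix condition and $\epsilon_\sigma\le\epsilon_{omp}$, for either recommended $\alpha$ and with no further restriction on the growth of $p$. The constant $n_0$ from our proof is large, so case b) is the one to check in practice. Outside the three cases, Theorem 2 still applies, but it may require a higher SNR than (3).

## 5 Conclusions

Under the hypotheses of KK, the original RRT rule finds every true variable with high probability, but it can also admit false ones with probability tending to one. Counting the supports that OMP could have reached repairs the rule and removes all conditioning from its analysis. We have not determined which designs allow the original threshold to be used safely.

## 6 Supplementary materials: Proofs

### Appendix A: Proofs of Lemmas 1 and 2

For $T\subsetneq\mathcal S$, put $s=|\mathcal S\setminus T|$, $z=Q_TX\beta$ and $r=Q_Ty=z+Q_Tw$. Projection subtracts a combination of the columns in $T$. Hence $z=Xc$ for a vector $c$ that is supported on $\mathcal S$ and agrees with $\beta$ outside $T$. In particular, $\|c\|^2\ge s\beta_{min}^2$.

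*Proof of Lemma 1.* Suppose that OMP, with current support $T$, selects some $j\notin\mathcal S$. Choose $x=\pm X_j$ so that $x^Tr=\|X^Tr\|_\infty$, and define
$$
L=\sqrt s\,\|c\|,\qquad v=z-Lx,\qquad m=v^Tz.
$$
Since $X_T^Tr=0$,
$$
z^Tr=\beta^TX^Tr\le\|\beta_{\mathcal S\setminus T}\|_1\,x^Tr\le L\,x^Tr.
$$
Thus $v^Tr\le0$, which gives $m\le-v^TQ_Tw\le\|v\|\|w\|$.

We have $v=Xc'$ with $c'=c\mp Le_j$ and $\|c'\|=\sqrt{s+1}\,\|c\|$. Both $c$ and $c'$ are supported on $\mathcal S\cup\{j\}$, so
$$
m\ge c^Tc'-\delta\|c\|\|c'\|\ge h\|c\|^2>0.
$$
Finally, $\|v-z\|=L$ gives $\|v\|^2\le L^2+2m$. These three bounds and (2) yield the contradiction
$$
1\le\|w\|^2\left(\frac{L^2}{m^2}+\frac2m\right)\le\frac{\|w\|^2}{\beta_{min}^2}\left(\frac1{h^2}+\frac2h\right)<1.
$$
So each of the first $k_0$ steps selects an index in $\mathcal S$. ∎

*Proof of Lemma 2.* Take $T=\mathcal S^{k_0-1}$. Then $\|z\|=\|Xc\|\ge\rho$, and $z$ is a multiple of $Q_TX_i$, where $i$ is the remaining index of $\mathcal S$. So $r^{k_0}$ is the component of $r$ orthogonal to $z$, and
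$$
RR(k_0)=\sin\angle(r,z)=\frac{\operatorname{dist}(z,\mathbb Rr)}{\|z\|}\le\frac{\|z-r\|}{\|z\|}\le\frac{\|w\|}\rho.\qquad∎
$$

### Appendix B: Proof of Lemma 3

The projections $Q_{J\cup\{l\}}$ and $Q_J-Q_{J\cup\{l\}}$ have orthogonal ranges of dimensions $n-k$ and $1$. Let $Z\sim\chi^2_{n-k}$ and $g_1,g_2\sim\mathcal N(0,1)$ be independent. The squared ratio has the law of $Z/(Z+g_1^2)$, whose distribution function is $F_k$. With $t=\gamma^{-2}-1$,
$$
F_k(\gamma^2)=\mathbb P(g_1^2\ge tZ)\le\mathbb P(g_1^2+g_2^2\ge tZ)=\mathbb E\,e^{-tZ/2}=\gamma^{n-k}.\qquad∎
$$

### Appendix C: Proof of Theorem 1

Put $\mu=1/(q-1)$. The assumption on $q$ gives $\mu\le1/2$ and $q>k_0$. Write $\mathbb R^n=U\oplus V$ as an orthogonal sum with $\dim U=q$.

**Step 1: The columns in $U$.** Let $\nu=\mu(1-1/M)$. The $q\times q$ matrix $(1+\nu)I-\nu\mathbf 1\mathbf 1^T$ has unit diagonal. Its eigenvalue on $\mathbf 1$ is $1/M$, and its other eigenvalues equal $1+\nu$. Let the columns of $A$ be a basis of $U$ with this Gram matrix. Then
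$$
\|A\mathbf 1\|^2=\frac qM,\qquad \|A^Tu\|_\infty^2\ge\frac{\|u\|^2}{qM}\quad\text{for all }u\in U. \tag{4}
$$

**Step 2: The columns in $V$.** Let $d=\lceil20\mu^{-2}\log M\rceil=O(\log n)$. Split $V$ into $\lceil(n-q)/d\rceil\le2n/d$ orthogonal blocks, all of dimension $d$ except possibly one smaller block. In each block, start with an orthonormal basis. Keep adding unit vectors whose inner products with all earlier ones are at most $\mu$ in absolute value.

These vectors are at mutual distance at least $1$. By the standard volume bound, the process stops with at most $3^d$ vectors in the block. A block of dimension $d$ receives more than $d$ vectors, since the normalised sum of its basis vectors can be added to the basis.

Let $B$ consist of the vectors from all blocks, and set $X=[A,B]$. Then $n<p\le n3^d\le nM^C$. The coherence is at most $\mu$, so Gershgorin's theorem gives $\delta_{k_0+1}\le k_0\mu<1/\sqrt{k_0+1}$.

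By maximality, every unit vector in a block has absolute inner product greater than $\mu$ with some column. Every $v\in V$ has at least a fraction $d/(2n)$ of its squared norm in one block. Therefore
$$
\|B^Tv\|_\infty^2\ge\theta\|v\|^2\quad\text{for all }v\in V,\qquad\text{where }\theta=\frac{10\log M}n. \tag{5}
$$
Write $r^k=r_U^k+r_V^k$ for the components of the residual. Selecting a column of $A$ changes only $r_U$, and selecting a column of $B$ changes only $r_V$.

**Step 3: The noise event.** For $1\le j\le q$, fix a unit vector $u_j\in U$ orthogonal to every column of $A$ except the $j$th. Let $\mathcal E$ be the event that
$$
\|w\|\le\epsilon_\sigma\qquad\text{and}\qquad|u_j^Tw|\ge\sigma M^{-1/4}\ \text{ for all }j.
$$
A standard normal variable $g$ satisfies $\mathbb P(|g|<t)\le t$. With (1), this gives $\mathbb P(\mathcal E)\ge1-1/n-qM^{-1/4}$.

The rest of the proof is deterministic on $\mathcal E$. Lemma 1 gives $\mathcal S^{k_0}=\mathcal S$. Hence, for $k\ge k_0$, we have $r^k=Q_{\mathcal S^k}w$ and $\|r^k\|^2\le\epsilon_\sigma^2\le3n\sigma^2$.

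**Step 4: All columns of $A$ are selected by step $k_{max}$.** Suppose that column $j$ of $A$ is not. Then $u_j$ is orthogonal to every selected column, so for $k_0\le k\le k_{max}$,
$$
\|r_U^k\|\ge|u_j^Tr^k|=|u_j^Tw|\ge\sigma M^{-1/4}.
$$
By (4), the squared winning correlation at each of the steps $k_0+1,\dots,k_{max}$ is at least $\sigma^2M^{-3/2}/q$.

At least $k_{max}-k_0-q\ge2\lceil n/5\rceil$ of these steps select a column of $B$. Each such step lowers $\|r_V\|^2$ by at least the squared winning correlation, which is the usual energy estimate for matching pursuit (Mallat and Zhang, 1993). By (5), the first $\lceil n/5\rceil$ of them leave
$$
\|r_V\|^2\le3n\sigma^2e^{-\theta n/5}=3n\sigma^2M^{-2}.
$$
The next $\lceil n/5\rceil$ lower $\|r_V\|^2$ by at least $n\sigma^2M^{-3/2}/(5q)$ in total. This exceeds what is left once $\sqrt M>15q$, a contradiction.

**Step 5: The last column of $A$ gives a small ratio.** Let that column enter at step $k$, so that $k_0<q\le k\le k_{max}$. The other columns of $A$ are orthogonal to $r^{k-1}$. The winning correlation therefore equals $|(A\mathbf 1)^Tr_U^{k-1}|$. It is at least the correlation of every column of $B$, so (4) and (5) give
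$$
\theta\,\|r_V^{k-1}\|^2\le\frac qM\,\|r_U^{k-1}\|^2.
$$
The columns of $A$ span $U$, so $r^k=r_V^{k-1}$. Since $\theta\ge q/n$ for large $n$,
$$
RR(k)^2=\frac{\|r_V^{k-1}\|^2}{\|r_V^{k-1}\|^2+\|r_U^{k-1}\|^2}\le\frac1{1+\theta M/q}\le\frac1{1+M/n}.
$$
This proves a).

For b), note that $\alpha\ge1/n$, $p\le n^{1+3C}$ and $n-k\ge(n-1)/2$. The bound $F_k(\gamma^2)\le\gamma^{n-k}$ then gives
$$
\Gamma(k)^{-2}\le\left(\frac{k_{max}\,p}{\alpha}\right)^{2/(n-k)}=1+O\!\left(\frac{\log n}n\right)<1+\frac Mn
$$
for large $n$. Thus $RR(k)<\Gamma(k)$, and the output of RRT contains $\mathcal S^k\supsetneq\mathcal S$. ∎

### Appendix D: Proof of Theorem 2

Fix $i_0\in\mathcal S$. For $k_0<k\le k_{max}$, consider all pairs $(J,l)$ such that $i_0\in J$, $|J|=k-1$, $l\notin J$, and $X_{J\cup\{l\}}$ has independent columns. This family is deterministic and has at most $N_k$ members. By Lemma 3 and a union bound,
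$$
\|Q_{J\cup\{l\}}w\|>\widetilde\Gamma(k)\,\|Q_Jw\|\qquad\text{for all such }k,J,l, \tag{6}
$$
except with probability at most $\alpha(k_{max}-k_0)/k_{max}<\alpha$. Hence (6) and $\|w\|\le\epsilon_\sigma$ hold together with probability greater than $1-1/n-\alpha$.

On this event, Lemmas 1 and 2 give $\mathcal S^{k_0}=\mathcal S$ and $RR(k_0)\le\widetilde\Gamma(k_0)$. Now let $k>k_0$. If some winning correlation up to step $k$ is zero, the residual stops changing at that point, and $RR(k)=1>\widetilde\Gamma(k)$. Otherwise each selected column lies outside the span of the earlier ones, and (6) with $J=\mathcal S^{k-1}$ gives $RR(k)>\widetilde\Gamma(k)$. So Algorithm 1 returns $\mathcal S$. ∎

### Appendix E: Proof of Theorem 3

Write $k=k_0$. In each case we verify the noise condition of Theorem 2.

**Case a).** We have $\widetilde\Gamma(1)=1$ and $\widetilde\Gamma(2)=\Gamma(2)$. Hence $\widetilde\Gamma(k)\rho\ge\epsilon_{rrt}$.

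**Case b).** By (2), it suffices to show that $\widetilde\Gamma(k)\ge1/2$. This is clear for $k=1$. For $k\ge2$, Lemma 3 and $N_k\le p^{k-1}$ give
$$
\widetilde\Gamma(k)^{n-k}\ge\frac\alpha{k_{max}\,p^{k-1}}\ge2^{-(n-k)}.
$$

**Case c).** We reduce this to case b) by bounding $k$ and then $p$.

Since $p>n$, there is a unit vector $c$ with $Xc=0$ whose support lies in a set of $n+1$ indices. The matrix $E=X^TX-I$ has zero diagonal, and $c^TEc=-1$. For each $(k+1)$-subset $J$ of those indices, let $c_J$ agree with $c$ on $J$ and vanish elsewhere. Averaging $-c_J^TEc_J\le\delta\|c_J\|^2$ over $J$ gives
$$
\frac{(k+1)k}{(n+1)n}\le\delta\,\frac{k+1}{n+1}.
$$
Thus $k\le\delta n<n/\sqrt k$, so $k<n^{2/3}$.

Next let $t=(1+\delta)/(k+1)<1$. A unit vector $u$ satisfies $(X_j^Tu)^2>t$ for at most $k$ columns, because $\|X_J^Tu\|^2\le1+\delta$ whenever $|J|=k+1$. If $u$ is uniform on the sphere and $n\ge3$, each column has this property with probability
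$$
F_1(1-t)=\frac{\int_0^{1-t}x^{(n-3)/2}(1-x)^{-1/2}\,dx}{\int_0^1x^{(n-3)/2}(1-x)^{-1/2}\,dx}\ge\frac12\int_0^{1-t}x^{(n-3)/2}\,dx\ge\frac{(1-t)^{n/2}}n.
$$
Taking the expected number of such columns gives $p\le kn(1-t)^{-n/2}$. Since $-\log(1-t)\le t/(1-t)=(1+\delta)/(k-\delta)$,
$$
(k-1)\log p\le2k\log n+\frac n2\cdot\frac{(k-1)(1+\delta)}{k-\delta}\le2k\log n+\frac{2n}3.
$$
The last inequality is equivalent to $(3k+1)\delta\le k+3$. This holds because $\delta^2<1/(k+1)$ and
$$
(k+1)(k+3)^2-(3k+1)^2=k(k-1)^2+8k+8>0.
$$
Consequently, with an absolute implied constant,
$$
k\log2+(k-1)\log p+\log\frac{k_{max}}\alpha\le\left(\frac23+\frac1{50}\right)n+O(n^{2/3}\log n).
$$
Since $2/3+1/50<\log2$, the condition of case b) holds for all $n\ge n_0$. ∎
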